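# Tree games characterise regular objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-stochastic tree games under deterministic strategies, on arenas whose choice vertices are silent and may have infinitely many successors. The objective is an arbitrary set of infinite trees over a finite alphabet. We prove that the objective is regular if and only if, in every game, every choice vertex can be cut down to finitely many successors without changing which player, if any, has a winning strategy. If the number of retained successors is bounded by a constant, countable arenas suffice to test this property. It follows that an objective is regular whenever all its countable tree games are determined under finite-memory strategies.

## 1 Introduction

Mio [12] introduced tree games to give a game semantics to an extension of the probabilistic μ-calculus. They add *branching vertices* to games on graphs. At such a vertex the token is duplicated, and the two copies move on with no knowledge of each other. A play is therefore a tree, and an objective is a set of trees.

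Przybyłko [13] began the study of regular objectives. He proved that those given by game automata are determined under deterministic finite-memory strategies. For general regular objectives determinacy fails, and Przybyłko and Skrzypczak [14] showed that mixed strategies do not restore it.

Two things are sought in [13]: a winning strategy when there is one, and a simple reason when there is none. Regular objectives provide both in a strong form. Whatever the arena, a bounded number of moves at each vertex accounts for every win and for every failure to win. In this paper we ask which other objectives behave in this way, and we show that none do.

For games on graphs there are converse theorems of a similar flavour. Colcombet and Niwiński [7] showed that a prefix-independent objective that is positionally determined on all graphs is a parity condition. Bouyer, Randour and Vandenhove [4] showed that the ω-regular objectives are exactly those determined with a finite memory that reads only the colours of edges. Both proofs cut an infinite word into cycles and build a deterministic automaton.

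On infinite trees neither step is available, and regularity is hard to describe without automata or logic. Bojańczyk and Klin [3] found a non-regular language recognised by a finitely generated algebra that is finite in every arity. Blumensath [2] identified the algebras that recognise only regular languages. Colcombet, Doumane and Kuperberg [5] showed that finiteness does suffice when only regular trees are considered.

**Our contribution.** We characterise the regular sets of infinite trees by a compactness property of their games (Theorem 1). The property mentions neither automata nor memory, and no definability assumption is made on the objective. We deduce a converse to finite-memory determinacy: if all countable tree games with a given objective are determined under finite-memory strategies, then the objective is regular (Theorem 2). The memory may depend on the arena and may read its edges. Unlike in [4], we need two-player arenas, and we allow silent moves, as [13] does.

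**Outline.** Section 2 fixes the definitions. Section 3 states the results and explains the argument. Section 4 treats regular objectives. Sections 5 and 6 prove the converse, first extracting a finiteness condition from the games and then building an automaton from it. Section 7 deals with finite memory and shows that several hypotheses are needed. Section 8 lists open questions.

## 2 Basic definitions

We work in ZFC and fix a finite alphabet $\Gamma$. A sequence of ranks is *accepting* if its limit inferior is even.

**Trees and automata.** A *tree* is a function $t:\{0,1\}^*\to\Gamma$. It is *regular* if it has finitely many distinct subtrees. A set of trees is *regular* if it is recognised by a nondeterministic parity tree automaton (NTA). We use the following classical facts; see [15] for the first two and [9, 10] for the third.

* The regular sets of trees are those definable in monadic second-order logic (MSO). They are closed under Boolean operations, and every non-empty one contains a regular tree.
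* The ω-regular sets of words are recognised by deterministic parity automata. They are closed under Boolean operations, and every non-empty one contains an ultimately periodic word.
* In a parity game with finitely many ranks, on a graph of any cardinality, one of the players has a positional winning strategy.

**Tree game.** An *objective* is any set $L$ of trees. We write $L_0$ for $L$ and $L_1$ for its complement.

An *arena* has an initial vertex and two kinds of vertices. A *choice vertex* $v$ belongs to Player 0 (she) or Player 1 (he) and has a non-empty set $E(v)$ of successors, of any cardinality. A *branching vertex* has a label in $\Gamma$ and one successor in each of the directions $0$ and $1$. No infinite path may consist of choice vertices only. A *game* is an arena together with an objective.

A *history* is a finite path from the initial vertex, recording the directions taken at branching vertices. A *strategy* of Player $i$ picks a successor for every history that ends in a vertex of Player $i$. Fix strategies for both players. For each $u\in\{0,1\}^*$, exactly one history is consistent with both, takes the directions $u$, and ends in a branching vertex. The *play* is the tree that has the label of this vertex at $u$. Choice vertices thus leave no trace in the play, like the vertices labelled $\#$ in [13].

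Player $i$ *wins* the game if he or she has a strategy all of whose plays lie in $L_i$. The *outcome* of a game is one of three values: Player 0 wins, Player 1 wins, or the game is *undetermined*.

A strategy *has memory $m$* if it is computed by a machine with at most $m$ states. The machine updates its state along every edge of the history and chooses moves from its state and the current vertex.

**Pruning.** To *prune* a choice vertex $v$ is to replace $E(v)$ by a non-empty subset.

**Grammar.** A *term* over a set $X$ of variables is a finite or infinite binary tree whose inner nodes have two children and labels in $\Gamma$, and whose leaves have labels in $X$. It is *proper* if it is not a single variable.

A *grammar* over $X$ has a non-empty set of *start terms* and, for each $x\in X$, a non-empty set of proper terms, the *rules* of $x$. All these sets may be infinite. A derivation picks a start term, replaces every occurrence of a variable by one of its rules, independently of the other occurrences, and repeats this forever. Its limit is a tree *generated* by the grammar. Inclusion and union of grammars over $X$ are taken componentwise.

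For $y\in X$ and a term $s$, let $\langle s\rangle_y$ be the set of terms over $\{y\}$ obtained from $s$ by rewriting forever all variables except $y$. This set is non-empty and does not depend on the rules of $y$. To *focus* a grammar on $y$ is to replace each start term $s$ and each rule $s$ of $y$ by all members of $\langle s\rangle_y$, and to discard the other variables. Focusing preserves the set of generated trees.

Given a set $K$ of trees, a grammar is *$K$-safe* if it generates only trees in $K$. A *finite basis* of $K$ is a finite family of $K$-safe grammars over $\{x_0,x_1\}$ such that every $K$-safe grammar over $\{x_0,x_1\}$ is contained in one of them. This notion is modelled on Conway's maximal factorisations of a language of words [8].

## 3 Regularity through finite choice

**Theorem 1.** *For every set $L$ of trees the following are equivalent.*

* *(a) $L$ is regular.*
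* *(b) In every game with objective $L$, every choice vertex can be pruned to finitely many successors without changing the outcome.*
* *(c) There is a number $m$ such that, in every countable game with objective $L$, every choice vertex can be pruned to at most $m$ successors without changing the outcome.*

Condition (b) makes two demands on a vertex. If its owner wins, finitely many of its moves suffice to win. If the opponent fails to win, finitely many of its moves suffice to cause the failure. The proof uses (b) only for arenas of cardinality at most continuum.

**Theorem 2.** *For every set $L$ of trees the following are equivalent.*

* *(i) In every countable game with objective $L$, one of the players has a finite-memory winning strategy.*
* *(ii) $L$ is regular, and no finite game with objective $L$ is undetermined.*
* *(iii) There is a number $m$ such that, in every game with objective $L$, one of the players has a winning strategy with memory $m$.*

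Theorem 2 is proved in Section 7. Theorem 1 follows from Lemmas 1–3 below. By Lemma 1, (a) implies (b) and (c). By Lemma 2, either of (b) and (c) gives finite bases of $L_0$ and $L_1$. Lemma 3 then provides regular sets $L_i'\subseteq L_i$ whose union contains every regular tree. The complement of this union is regular and contains no regular tree, so it is empty. Hence $L=L_0'$.

The heart of the argument is the passage from games to a finite basis. Suppose that there are infinitely many maximal $L$-safe grammars. By mixing any two of them, Player 1 can leave $L$. Now let Player 0, before each rewriting step, confine him to a set of indices taken from an ultrafilter. Finitely many such sets cannot stop him, so by (b) he wins.

Over an ultrafilter the roles in this exchange can be reversed: he still wins if he names the set and she picks the index. By (b) again, he needs only finitely many sets. But then she can always pick the same index, and the play stays in $L$.

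## 4 Reduction to parity games

The forward direction uses the complementation technique of Gurevich and Harrington [11], in the form that underlies the guidable automata of Colcombet and Löding [6]. We include the proof because we need it for arbitrary arenas and for undetermined games.

**Lemma 1.** *For every regular $L$ there is a number $m$ with the following property. In every game $G$ with objective $L$, a player who wins has a winning strategy with memory $m$. Moreover, there are non-empty sets $F(v)\subseteq E(v)$ of size at most $m$ such that any pruning of the choice vertices that retains these sets preserves the outcome.*

**Proof.** Fix $i\in\{0,1\}$ and an NTA $\mathcal A$ for $L_{1-i}$. A *selector* is a function from the transitions of $\mathcal A$ to $\{0,1\}$. Consider words $(a_0,f_0,d_0)(a_1,f_1,d_1)\cdots$ of letters, selectors and directions. Such a word is *blocked* if there is no sequence of transitions $\theta_n=(q_n,a_n,q_n^0,q_n^1)$ such that $q_0$ is initial, $f_n(\theta_n)=d_n$, $q_{n+1}=q_n^{d_n}$, and the ranks of the $q_n$ are accepting. The blocked words form an ω-regular set. Let $\mathcal D_i$ be a deterministic parity automaton for it, with $m_i$ states.

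Define a parity game $H_i$ on pairs consisting of a vertex of $G$ and a state of $\mathcal D_i$. Choice vertices are played as in $G$. At a branching vertex labelled $a$, Player $i$ names a selector $f$, the opponent picks a direction $d$, and $\mathcal D_i$ reads $(a,f,d)$. Player $i$ wins if $\mathcal D_i$ accepts. We claim that Player $i$ wins $H_i$ if and only if Player $i$ wins $G$.

A positional winning strategy in $H_i$ induces a strategy in $G$ with memory $m_i$. Suppose that $\mathcal A$ has an accepting run on one of its plays. Starting at the root, always follow the direction that the current selector assigns to the transition used by the run. This gives a play of $H_i$ that is consistent with the strategy and is not blocked, which is impossible.

Conversely, let $\sigma$ be a winning strategy of Player $i$ in $G$. Consider an auxiliary parity game on pairs consisting of a history consistent with $\sigma$ and a state of $\mathcal A$. The opponent moves at his or her own choice vertices. At a branching vertex the opponent picks a transition that reads its label, losing if there is none, and Player $i$ answers with a direction. The opponent wins if the sequence of states is accepting.

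A winning strategy of the opponent would describe a play of $\sigma$ together with an accepting run of $\mathcal A$ on it. So Player $i$ has a positional winning strategy in the auxiliary game. At each history $h$ that ends in a branching vertex, this strategy is given by a selector $f_h$. Following $\sigma$ and naming the selectors $f_h$ wins $H_i$. This proves the claim.

For both $i$, fix a positional winning strategy for whichever player wins $H_i$. Let $F(v)$ consist of the successors of $v$ that these two strategies use, or of an arbitrary successor if they use none. Then $|F(v)|\le m:=m_0+m_1$. After a pruning that retains all $F(v)$, both strategies are still available and still winning. By the claim, the outcome is unchanged. ∎

## 5 From pruning to a finite basis

**Lemma 2.** *If $L$ satisfies (b) or (c), then $L_0$ and $L_1$ have finite bases.*

**Proof.** Both conditions are symmetric in the players, so we treat $L_0$ and say *safe* for $L_0$-safe. All grammars in this proof are over $\{x_0,x_1\}$. We regard start terms as the rules of an extra symbol $\iota$, and put $Y=\{\iota,x_0,x_1\}$. In the arenas below, $\iota$ is initial. A proper term is a branching vertex, labelled like its root, whose successors are its two immediate subterms.

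*Maximal grammars.* An unsafe grammar has a countable unsafe subgrammar, because one derivation uses countably many rules. Turn this subgrammar into a game in which each $x\in Y$ belongs to Player 1 and has its rules as successors. Player 1 wins. Pruning the three vertices of $Y$ in turn shows that every unsafe grammar has a finite unsafe subgrammar.

So the union of a chain of safe grammars is safe. By Zorn's lemma, every safe grammar is contained in a maximal one. It remains to show that there are finitely many maximal ones.

Suppose that $\mathcal M_0,\mathcal M_1,\dots$ are distinct maximal safe grammars. The union of any two is unsafe, and a finite subgrammar witnesses this. We can therefore choose countable grammars $\mathcal G_n\subseteq\mathcal M_n$ such that each $\mathcal G_n$ is safe and $\mathcal G_i\cup\mathcal G_j$ is unsafe whenever $i\ne j$.

*Two games.* Let $\mathcal H$ be a non-empty family of non-empty subsets of $\mathbb N$. In the game $G(\mathcal H)$, a symbol $x\in Y$ is rewritten in three moves:
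$$x\ \longrightarrow\ (x,H)\ \longrightarrow\ (x,n)\ \longrightarrow\ s .$$
Player 0 picks $H\in\mathcal H$, then Player 1 picks $n\in H$, and then Player 1 picks a rule $s$ of $x$ in $\mathcal G_n$. The game $G^*(\mathcal H)$ differs only in that Player 1 picks $H$ and Player 0 picks $n$. Both games are countable if $\mathcal H$ is. A *transversal* of $\mathcal H$ is a subset of $\mathbb N$ that meets every member of $\mathcal H$. We need four facts.

1. If $\bigcap\mathcal H$ has at least two elements, then Player 1 wins $G(\mathcal H)$.
2. If $\bigcap\mathcal B\neq\emptyset$, then Player 1 does not win $G^*(\mathcal B)$.
3. If Player 1 wins $G^*(\mathcal B)$ and $\mathcal B$ consists of transversals of $\mathcal H$, then he wins $G(\mathcal H)$.
4. If Player 1 wins $G(\mathcal H)$, then he wins $G^*(\mathcal B)$ for some family $\mathcal B$ of transversals of $\mathcal H$, which is countable if $\mathcal H$ is.

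For Fact 1, he takes distinct $i,j\in\bigcap\mathcal H$ and follows a fixed derivation in $\mathcal G_i\cup\mathcal G_j$ of a tree outside $L$. For Fact 2, she always picks the same $n\in\bigcap\mathcal B$, so that the play is generated by $\mathcal G_n$.

For Facts 3 and 4, let $\pi$ be his winning strategy in the given game. Along each history of the new game he maintains a *shadow*. This is a history of the given game that is consistent with $\pi$ and differs from the real one only in the vertices of the form $(x,H)$. At the vertices $(x,n)$ he copies $\pi$.

In Fact 3, when she picks $H$, he looks up the set $B$ that $\pi$ names after the shadow. He picks some $n\in H\cap B$ and records it in the shadow as her move.

In Fact 4, for each history $h$ of $G(\mathcal H)$ ending in $Y$, let $B_h$ be the set of all numbers with which $\pi$ answers some $H\in\mathcal H$ after $h$. This is a transversal. Let $\mathcal B$ be the family of all $B_h$. When the shadow is $h$, he names $B_h$. When she picks $n\in B_h$, he extends the shadow by a set $H$ to which $\pi$ answers $n$, and then by $n$.

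Fix a strategy of Player 0 in the new game. A history consistent with both strategies is determined by its length and its directions, and its shadow has the same length and directions. The shadows of these histories therefore prescribe her moves in the given game without conflict. So the play is also a play of $\pi$, and it lies outside $L$. This proves Facts 3 and 4.

*Pruning the two games.* Under (b), call a family *small* if it is finite. Under (c), call it small if it has at most $r:=3m$ members, and consider only countable families. We claim:

> (P) If Player 1 wins $G(\mathcal H')$ for every non-empty small $\mathcal H'\subseteq\mathcal H$, then he wins $G^*(\mathcal B)$ for some small family $\mathcal B$ of transversals of $\mathcal H$.

Prune the three vertices of $Y$ in $G(\mathcal H)$, one after another, preserving the outcome. The retained sets form a small family $\mathcal H'$. Player 1 wins $G(\mathcal H')$, hence the pruned game, and hence $G(\mathcal H)$. Now apply Fact 4 and prune the three vertices of $Y$ in the resulting game. The retained transversals form the required family.

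*The contradiction under (b).* Let $\mathcal H$ be a non-principal ultrafilter on $\mathbb N$. By Fact 1, the hypothesis of (P) holds. Every transversal of an ultrafilter belongs to it. So the finite family given by (P) has a non-empty intersection, contrary to Fact 2.

*The contradiction under (c).* Call a non-empty family *short* if it has at most $r$ members, each of size $r^2$. The union of a short family has at most $r^3$ elements, so short families have finitely many order types. By Ramsey's theorem there is an infinite $I\subseteq\mathbb N$ such that, for short families $\mathcal H'$ of subsets of $I$, whether Player 1 wins $G(\mathcal H')$ depends only on the order type of $\mathcal H'$.

Apply (P) and Fact 1 to the family of tails $\{n\in I:n\ge N\}$. We obtain sets $B_1,\dots,B_r$, not necessarily distinct, such that Player 1 wins $G^*(\{B_1,\dots,B_r\})$ and every $B_j\cap I$ is infinite.

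Let $\mathcal H'$ be a short family of subsets of $I$. Choose greedily $r$ points in each member, never using a point twice, and number the points chosen in each member $1,\dots,r$. Since every $B_j\cap I$ is infinite, some increasing injection $f:\bigcup\mathcal H'\to I$ sends all points numbered $j$ into $B_j$, for every $j$. Each $B_j$ is a transversal of the image family $f(\mathcal H')$. By Fact 3, Player 1 wins $G(f(\mathcal H'))$. By the choice of $I$, he wins $G(\mathcal H')$.

Hence (P) applies to the family of all $r^2$-element subsets of $I$. A transversal of this family omits fewer than $r^2$ elements of $I$. So finitely many transversals have a common element, contrary to Fact 2. ∎

## 6 From a finite basis to an automaton

**Lemma 3.** *If $K$ has a finite basis, then there is a regular set $K'\subseteq K$ that contains every regular tree of $K$.*

Throughout this section we fix a finite basis of $K$ and say *safe* for $K$-safe. The automaton for $K'$ guesses at each node a maximal safe environment of its letter. Maximality will make the branches independent, so that each can be checked by an automaton on words.

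The idea of splitting a node into unary pieces by means of an extremal context comes from Colcombet, Doumane and Kuperberg [5], who use it for regular trees. We do not rely on their results, and we must also handle non-regular trees. The next lemma is the tool for that.

**Lemma 4.** *Let $y$ be a variable of an unsafe grammar over any set of variables. The grammar remains unsafe when the rules of $y$ are restricted to a suitable finite subset.*

**Proof.** Focus on $y$, rename $y$ to $x_0$, and add an unused variable $x_1$ with one rule. The result is unsafe, so it is contained in no member of the basis. For each member, choose a rule or start term that this member lacks. A finite subgrammar containing all the chosen terms lies in no member of the basis, so it is unsafe. Its rules for $x_0$ come from finitely many original rules of $y$. Retain those. ∎

**Tiles.** A *tile* is a tuple $\tau=(a,R,M_0,M_1)$, where $a\in\Gamma$ and $R,M_0,M_1$ are non-empty sets of terms, not necessarily proper, over one variable $y$. Its grammar has start terms $R$ and rules $a(s_0,s_1)$ with $s_d\in M_d$. A tile is *maximal* if its grammar is safe and none of its three sets can be enlarged without losing safety.

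**Lemma 5.** *There are finitely many maximal tiles, and every safe tile is contained in one of them.*

**Proof.** Let $s^a$ be the term $s$ with $y$ replaced by $a(x_0,x_1)$. The tile $(a,R,M_0,M_1)$ generates the same trees as the grammar with start terms $\{s^a:s\in R\}$ in which $x_d$ has the rules $\{s^a:s\in M_d\}$.

For a letter $a$ and a member of the basis, form three sets by collecting all $s$ such that $s^a$ lies in the corresponding component of this member. Whenever the three sets are non-empty, they form a safe tile. There are finitely many such tiles, and every safe tile is contained in one of them. ∎

**Diagrams.** A *diagram* has a non-empty set of vertices, an initial vertex, and a set of edges $(v,d,w)$ with $d\in\{0,1\}$. Each vertex $v$ carries a maximal tile $\tau_v=(a_v,R_v,M_{v,0},M_{v,1})$, whose terms we write with the variable $v$.

The grammar of the diagram has the vertices as variables. Its start terms are the initial vertex and the members of all the sets $R_v$. The rules of $v$ are the terms $a_v(s_0,s_1)$ in which, for each $d$, either $s_d\in M_{v,d}$ or $s_d$ is a vertex $w$ with an edge $(v,d,w)$.

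**Lemma 6.** *A finite diagram is safe if it becomes safe whenever edges are deleted so that each vertex has at most one outgoing edge.*

**Proof.** We use induction on the number of edges. If every vertex has at most one outgoing edge, there is nothing to prove. Otherwise let $v$ have at least two. Let $S$ be the union of the sets $\langle s\rangle_v$ over all start terms $s$, so that $S\supseteq R_v$. Neither $S$ nor any set $\langle w\rangle_v$ depends on the edges that leave $v$.

Take an edge $(v,d,w)$ and delete the other edges that leave $v$. The resulting diagram is safe by induction. Focusing it on $v$ gives the grammar of the tile obtained from $\tau_v$ by enlarging $R_v$ to $S$ and $M_{v,d}$ to $M_{v,d}\cup\langle w\rangle_v$. By maximality, $S=R_v$ and $\langle w\rangle_v\subseteq M_{v,d}$.

This holds for every edge that leaves $v$. So focusing the whole diagram on $v$ gives exactly the grammar of $\tau_v$, which is safe. ∎

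**Lines.** Let $\Delta$ be the finite set of pairs $(\tau,d)$ of a maximal tile and a direction. The *line* of a word $(\tau_0,d_0)(\tau_1,d_1)\cdots\in\Delta^\omega$ is the diagram on $\mathbb N$ with initial vertex $0$, tiles $\tau_n$ and edges $(n,d_n,n+1)$. The word is *good* if its line is safe.

An infinite path from the initial vertex of a diagram has a label in $\Delta^\omega$. The line of this label generates only trees that the diagram generates.

**Lemma 7.** *There is an ω-regular set $W\subseteq\Delta^\omega$ whose ultimately periodic words are exactly the good ultimately periodic words.*

**Proof.** For $z\in\Delta^+$, take the first $|z|$ vertices of a line that begins with $z$, and replace the next vertex by a variable $x$ that is never rewritten. Let $M_z(x)$ be the set of terms over $\{x\}$ derivable from the first vertex. Let $R_z(x)$ be the set of those derivable from the start terms of the $|z|$ tiles. For the empty word put $M_\varepsilon(x)=\{x\}$ and $R_\varepsilon(x)=\emptyset$. For an infinite word $\beta$, define sets of trees $M_\beta$ and $R_\beta$ in the same way.

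Let $u\in\Delta^*$ and $z,v\in\Delta^+$. The lines of $uz\beta$ and of $u(zv)^\omega$ generate the same trees as the following grammars.

| Word | Start terms | Rules of $x_0$ | Rules of $x_1$ |
|---|---|---|---|
| $uz\beta$ | $M_u(x_0)\cup R_u(x_0)\cup R_z(x_1)\cup R_\beta$ | $M_z(x_1)$ | $M_\beta$ |
| $u(zv)^\omega$ | $M_u(x_0)\cup R_u(x_0)\cup R_z(x_1)\cup R_v(x_0)$ | $M_z(x_1)$ | $M_v(x_0)$ |

The *type* of $z$ is the set of members of the basis that contain $R_z(x_1)$ among their start terms and $M_z(x_1)$ among the rules of $x_0$. A grammar over $\{x_0,x_1\}$ is safe exactly when it lies in a member of the basis. So replacing $z$ by a word $z'$ of the same type in either row does not affect goodness. The same holds for $uz^\omega$, as we see by passing through
$$u(zz)^\omega,\qquad u(z'z)^\omega=uz'(zz')^\omega,\qquad uz'(z'z')^\omega .$$

Write $z\approx z'$ if replacing $z$ by $z'$ never affects the goodness of $uz\beta$ or of $u(zv)^\omega$, for $u,v\in\Delta^*$ and $\beta\in\Delta^\omega$. This is a congruence on $\Delta^+$, a variant of Arnold's [1], and we have just shown that it has finite index.

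The rest is standard (cf. [16]). Let $W$ be the union of the sets $[u][e]^\omega$ over all $u,e\in\Delta^+$ such that $ee\approx e$ and $ue^\omega$ is good. This set is ω-regular. A good word $uz^\omega$ lies in $W$, because some power of $z$ is idempotent modulo $\approx$.

Conversely, let $\alpha=u'e_1e_2\cdots$ be ultimately periodic, where $u'\approx u$ and all $e_k\approx e$ for such a pair $u,e$. Since $\alpha$ has finitely many suffixes, $\alpha=u'e_1\cdots e_i(e_{i+1}\cdots e_j)^\omega$ for some $i<j$. The prefix is congruent to $ue^i$ and the period to $e$. So $\alpha$ is good. ∎

**Proof of Lemma 3.** Let $K'$ be the set of trees $t$ whose nodes $u$ can be assigned maximal tiles $\tau_u$, with letter $t(u)$, so that
$$(\tau_\varepsilon,d_0)(\tau_{d_0},d_1)(\tau_{d_0d_1},d_2)\cdots\in W\quad\text{for every branch } d_0d_1\cdots .$$
An NTA can guess the tiles and run a deterministic parity automaton $\mathcal D$ for $W$ along all branches. So $K'$ is regular.

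*Every regular tree $t\in K$ lies in $K'$.* Take the finitely many subtrees of $t$ as variables. For a subtree $v$, let $a_v$ be its root label and let $v_0,v_1$ be its immediate subtrees. Begin with the safe grammar whose start term is the variable $t$ and in which $v$ has the single rule $a_v(v_0,v_1)$.

We treat the variables one at a time. Focusing the current grammar on an untreated variable $v$ gives the grammar of a safe tile $(a_v,S,\langle v_0\rangle_v,\langle v_1\rangle_v)$. Choose a maximal tile $\tau_v$ that contains it. Give $v$ the rules and start terms that it would have as a vertex of a diagram with tile $\tau_v$ and edges $(v,0,v_0)$ and $(v,1,v_1)$. Focusing the new grammar on $v$ gives exactly the grammar of $\tau_v$, so the new grammar is safe.

At the end we have a finite safe diagram that unfolds to $t$. The labels of its infinite paths from the initial vertex are good, and they form an ω-regular set. The ultimately periodic ones lie in $W$, and therefore all of them do. Thus $t\in K'$.

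*Every tree $t\in K'$ lies in $K$.* Fix tiles $\tau_u$ witnessing $t\in K'$. Let $q_u$ be the state of $\mathcal D$ on reaching the node $u$, and let $p_u$ be its rank.

We use signatures in the style of [9]. For odd $j$, let $\mu_j(u)$ be the supremum of the ordinals $\mu_j(w)+1$ over the proper descendants $w$ of $u$ such that $p_w=j$ and no node strictly between $u$ and $w$ has rank below $j$. The recursion is well founded because every branch is accepting. If $w$ is a child of $u$ and $p_w\ge j$, then $\mu_j(w)\le\mu_j(u)$, and the inequality is strict when $p_w=j$.

Identify two nodes if they have the same tile, the same state, and the same value of $\mu_j$ for every odd $j$ not exceeding their rank. Let $D$ be the diagram on the classes, with initial vertex $[\varepsilon]$ and edges $([u],d,[ud])$. It generates $t$ from the start term $[\varepsilon]$. Every vertex is reachable and has an outgoing edge.

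Consider an infinite path in $D$, and let $p$ be the least rank that occurs on it infinitely often. From some point on, each $\mu_j$ with odd $j\le p$ is defined on the vertices of the path and does not increase. If $p$ were odd, $\mu_p$ would decrease infinitely often. So $p$ is even and these values stabilise. After that, the vertices of rank $p$ on the path can differ only in their tiles and states. We conclude:

* (α) every infinite path from $[\varepsilon]$ has its label in $W$;
* (β) every infinite path visits some vertex infinitely often.

Suppose that $t\notin K$. Then the grammar of $D$, with $[\varepsilon]$ as its only start term, is unsafe. Apply Lemma 4 to $[\varepsilon]$, then to each new variable that occurs in a retained rule, and so on in breadth-first order. A rule of $v$ mentions only $v$ and at most two of its successors, so each step discovers finitely many variables. If the process never stopped, König's lemma would give an infinite path of $D$ without repetitions, contrary to (β).

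So the process stops, and $D$ has a finite unsafe subdiagram containing $[\varepsilon]$. By Lemma 6, it has an unsafe subdiagram $D'$ in which each vertex has at most one outgoing edge.

Take a tree outside $K$ generated by $D'$, and let $v$ be the vertex to which its start term belongs. Form a path in $D$ as follows. Go from $[\varepsilon]$ to $v$, by the empty path if $v=[\varepsilon]$, and then follow the unique maximal path of $D'$ from $v$. If the latter is finite, continue in $D$ into a cycle and repeat that cycle forever; this is possible by (β).

The resulting path is ultimately periodic. By (α) and Lemma 7, its label is good. But the derivation of the chosen tree uses only the tiles and edges on the path of $D'$ from $v$. So the line of this label generates a tree outside $K$, a contradiction. ∎

This completes the proof of Theorem 1.

## 7 Finite-memory determinacy

**Proof of Theorem 2.** Clearly (iii) implies (i).

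Assume (i). We first show that a single memory bound serves all countable games. Otherwise there are countable games $G_n$ whose winner has no winning strategy with memory $n$. By passing to a subsequence we may assume that the winner is always the same player. Join the games under a new initial vertex that belongs to the opponent. The same player wins the new game, with some finite memory $m$, and so wins $G_m$ with memory $m$. This is a contradiction.

Let $m$ be a common bound. A vertex of the winner can be pruned to the at most $m$ successors that a winning strategy with memory $m$ uses. A vertex of the loser can be pruned to any one successor. Neither pruning changes the outcome. So (c) holds, $L$ is regular by Theorem 1, and (ii) follows.

Assume (ii). By Lemma 1, it suffices to show that no game is undetermined. Suppose that one is. By Lemma 1 we may assume that all its vertices have finitely many successors. Replace each choice by a finite cascade of binary choices, skipping vertices with a single successor, and unfold the arena. We obtain a binary tree labelled by letters and owners.

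On such trees strategies are sets of nodes, and the existence of an accepting run on a play is expressible in MSO. Hence the trees that encode undetermined games with objective $L$ form a regular set. It is non-empty, so it contains a regular tree. That tree is the unfolding of a finite undetermined game, contrary to (ii). ∎

One example shows that several hypotheses of the two theorems are needed. Let $\Gamma=\{+,-\}$, and let $L$ consist of the trees in which no prefix of the leftmost branch has more minuses than pluses. This set is not regular. Its games amount to games on graphs with a closed objective, so they are determined.

* *Both players matter.* When Player 0 wins, she wins positionally, by always moving to a successor that requires the least surplus of pluses. So (c) holds with $m=1$ at all her vertices.
* *Two-player arenas matter.* If only Player 1 has choices and he wins, a finite path secures his win. Together with the previous item, this gives (b) for all one-player games.
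* *Infinite branching matters.* On a finitely branching arena, König's lemma bounds the time that Player 1 needs to win. So all such games are determined under finite-memory strategies.

Condition (b) fails for this objective in the following game. Player 0 picks $n$, and the leftmost branch receives $n$ pluses. Then Player 1, at a single vertex shared by all $n$, picks $k$, and the branch receives $k$ minuses followed by pluses forever. He wins, but he loses once that vertex is pruned to finitely many successors.

## 8 Conclusions and future work

Regularity was adopted in [13] as a convenient restriction on objectives. Theorems 1 and 2 show that, on infinitely branching arenas with silent choices, it cannot be avoided. Every non-regular objective has a game whose outcome is changed by every finite pruning of one particular vertex. It also has a countable game in which neither player has a finite-memory winning strategy.

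Two questions remain open. First, our proof uses both halves of condition (b): the one about winning and the one about failing to win. For determined objectives the second follows from the first. In general we do not know whether $L$ must be regular if we assume only that a player who wins can always win with finite memory. Second, we do not know whether (b), with no uniform bound, is sufficient when it is assumed for countable arenas only.

It would also be natural to seek a quantitative version for Mio's real-valued payoffs, describing those for which finite prunings approximate the upper and lower values of every game.
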